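\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\id}{id}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp Bounds for the Symbolic Correlation Integral]
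{Sharp Bounds for the Symbolic Correlation Integral and the R\'enyi-2 Entropy under Conditional Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large symbolic correlation integral $S^d$ is usually read as evidence that a time series is predictable. We ask how large it can be if only the size of the next value is predictable, but not its sign, as in ARCH-type models. There are three regimes. The supremum of $2^dS^d$ equals $2$ for volatility models without leverage. It is $\log_2 d+\mathcal{O}(\log\log d)$ if the volatility may react to past signs. If the signs are merely independent and fair, we obtain its exact value, which is asymptotic to $\sqrt{8d/\pi}$, and a single time series minimizes all R\'enyi permutation entropies of order $d$. All three values remain the same under short-range dependence. For models without leverage we also determine all linear relations between the ordinal pattern probabilities.
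\end{abstract}
\maketitle

\section{Background and Introduction}

The ordinal pattern of a vector with distinct entries is the list of their ranks. For example, $(0.4,-1.2,2.0,-0.1)$ has the pattern $(3,1,4,2)$. A stationary time series assigns a probability $p_\pi$ to each of the $d!$ patterns of $d$ consecutive values, and \cite{bandtpompe} proposed the entropy of this distribution as a measure of complexity. We study the symbolic correlation integral (SCI)
\[
   S^d=\sum_\pi p_\pi^2
\]
of \cite{caballero}, or equivalently the R\'enyi-2 permutation entropy $-\log S^d$. It lies between $1/d!$, the value for i.i.d.\ series, and $1$.

The estimation of $S^d$ is by now well developed. \cite{weiss} treated the i.i.d.\ case, \cite{ssr} proved a central limit theorem under short-range dependence, and \cite{srs} added a functional version. Much less is known about the values which $S^d$ takes within a class of models. Explicit pattern probabilities are mostly available for Gaussian and linear models and small $d$ (see \citealp{bandtshiha}).

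Our starting point is an observation in the simulation study of \cite{ssr}. Their SCI test detects a change of parameter in all models considered, except for ARCH(1). Thus the SCI seems to see very little of the dependence created by volatility. On the other hand, permutation entropies serve as measures of market inefficiency (see \citealp{zunino}, \citealp{sigaki}), and the usual benchmark is shuffled data. This benchmark does not allow for volatility clustering, which is present even where the direction of returns cannot be forecast. Both points lead to the same question: \emph{How much ordinal structure can be created by volatility alone?}

We answer this question for three nested classes of time series. The results are collected in Table~\ref{table: results}. The second line is our main result. It shows that leverage, that is, the reaction of the volatility to past signs, raises the largest possible SCI by an unbounded factor. However, this factor is exponentially smaller than what the unpredictability of the signs would allow. For the first class we describe the whole set of pattern distributions. Its dimension is determined by the number of permutations which have only odd cycles.

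\begin{table}[ht]
\centering
\caption{The largest possible SCI.}\label{table: results}
\begin{tabular}{lcc}
\toprule
Class & $\sup 2^dS^d$ & Theorem\\
\midrule
volatility without leverage & $2$ & \ref{thm: A}\\
volatility with leverage & $\log_2 d+\mathcal{O}(\log\log d)$ & \ref{thm: B}\\
independent fair signs & $M_d\sim\sqrt{8d/\pi}$ & \ref{thm: C}\\
\bottomrule
\end{tabular}
\end{table}

We are not aware of earlier work on this extremal problem. The closest tool is the counting of symbol sequences which are compatible with a given pattern, as used in comparisons of permutation entropy and entropy rate (see \citealp{amigo}, \citealp{haruna}). It yields $2^dS^d\leq d+1$ for all three classes and does not distinguish between them. \cite{borga} determined the polytope of all stationary pattern distributions, which we use in Section~\ref{sec: A}. \cite{betken} developed tests for symmetries of pattern distributions, among them invariance under $X\mapsto -X$. We will see that models without leverage satisfy further relations as soon as $d\geq4$. Majorization of pattern distributions was used by \cite{sapienza} in order to study observational noise. The range of a different rank statistic over volatility models, namely Chatterjee's correlation, is the subject of a recent preprint \citep{chatterjee}.

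Two of our ingredients are borrowed from combinatorics. The first is the bracketing construction of \cite{greene} for the symmetric chain decomposition of \cite{debruijn}. The second is the operator $\Theta$ of Section~\ref{sec: A}. It is the shelf shuffle of \cite{diaconis} with one shelf, and its algebraic structure belongs to the theory of Jordan elements and peak algebras (see \citealp{robbins}, \citealp{stembridge}, \citealp{aguiar}). We claim no novelty for these objects. The proof of the main result uses neither of them.

Section~\ref{sec: def} contains the definitions. We then treat models without leverage (Section~\ref{sec: A}), independent signs (Section~\ref{sec: C}) and models with leverage (Section~\ref{sec: B}). Consequences for data analysis are drawn in Section~\ref{sec: appl}. Appendix~\ref{app} shows that our constructions can be carried out under short-range dependence.

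\section{Mathematical Definitions}\label{sec: def}

A time series $X=(X_t)_{t\in\bbz}$ is always real-valued and stationary, with $\bbp(X_0=0)=0$ and $\bbp(X_s=X_t)=0$ for $s\neq t$. We fix $d\geq2$, write $\Pi(x)$ for the ordinal pattern of a vector $x$, and denote by $p(X)$ the distribution of $\Pi(X_1,\dots,X_d)$ on the set $S_d$ of permutations. Then
\[
   S^d(X)=\norm{p(X)}^2,
\]
where $\norm{\cdot}$ is the Euclidean norm. We call $X$ \emph{geometrically mixing} if it is absolutely regular with exponentially decaying coefficients. The signs of $X$ are denoted by $W_t=\sgn X_t$. A random sign is \emph{fair} if it takes both values with probability $1/2$.

\begin{definition}
A time series $X$ belongs to the class
\begin{itemize}
\item $\cC$ if the signs $W_t$ are independent and fair,
\item $\cB$ if the conditional distribution of $X_t$ given $(X_s)_{s<t}$ is symmetric about $0$,
\item $\cA$ if $X\in\cC$ and $(W_t)_{t\in\bbz}$ is independent of $(\abs{X_t})_{t\in\bbz}$.
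\end{itemize}
\end{definition}

We have $\cA\subset\cB\subset\cC$. Given a continuous symmetric distribution $G$, we call $X$ a \emph{volatility model with innovation law $G$} if
\[
   X_t=\sigma_t\varepsilon_t,\qquad \sigma_t=f(\varepsilon_{t-1},\varepsilon_{t-2},\dots)>0,
\]
where the $\varepsilon_t$ are i.i.d.\ with law $G$. All such models belong to $\cB$, in particular EGARCH and threshold GARCH. They belong to $\cA$ if $f$ depends only on the absolute values of its arguments, as for ARCH and GARCH. Since patterns are invariant under increasing transformations, the choice of $0$ as the center is immaterial.

By a \emph{word} we mean a finite sequence of the signs $+$ and $-$, which we identify with $\pm1$. For words of equal length we write $v\leq w$ if $w$ has a minus wherever $v$ has one. A word is \emph{compatible} with $\pi$ if it is the sign sequence of some vector with pattern $\pi$.

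\begin{lemma}\label{lem: chain}
Let $\pi\in S_t$. For each $j\in\{0,\dots,t\}$ there is exactly one word with $j$ minus signs which is compatible with $\pi$. These $t+1$ words are totally ordered by $\leq$.
\end{lemma}

\begin{proof}
The minus signs occupy the positions of the ranks $1,\dots,j$.
\end{proof}

The next notion isolates the way in which a volatility reacts to past signs.

\begin{definition}
A \emph{rule} assigns a number $m(w)>0$ to each word $w$, including the empty one, in such a way that for every word $w=w_1\dots w_t$ the vector $x(w)$ with entries
\[
   x_s(w)=w_s\, m(w_1\dots w_{s-1}),\qquad 1\leq s\leq t,
\]
has no ties. For a \emph{rule of length $d$} we only require this for $t\leq d$.
\end{definition}

The absolute values of the entries of $x(w)$ are distinct as well. Otherwise one of the two choices for the later sign would produce a tie. The following lemma, which is proved in Appendix~\ref{app}, turns rules into stationary models.

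\begin{lemma}\label{lem: realize}
Let $m$ be a rule and let $W_1,W_2,\dots$ be independent fair signs. Let $p^{(t)}$ be the distribution of the pattern of the last $d$ entries of $x(W_1\dots W_{t+d})$, and suppose that the Ces\`aro means of $(p^{(t)})_{t\geq0}$ converge to $p$. Then for every continuous symmetric $G$ there are geometrically mixing volatility models $X$ with innovation law $G$ for which $p(X)$ is arbitrarily close to $p$. If $m(w)$ depends only on the length of $w$, they belong to $\cA$.
\end{lemma}

\section{Volatility without Leverage}\label{sec: A}

Let $a_1,\dots,a_d$ be non-commuting variables. We identify the pattern of a vector satisfying $x_{i_1}<\dots<x_{i_d}$ with the monomial $a_{i_1}\cdots a_{i_d}$. Pattern distributions then become elements of the linear span $V_d$ of these monomials. For a monomial $y$ and $I\subset\{1,\dots,d\}$, let $y_I$ be obtained by deleting all $a_i$ with $i\notin I$. Let $\rev$ be the linear map which reverses monomials, and define the linear map $\Theta:V_d\to V_d$ by
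\[
   \Theta y=2^{-d}\sum_{I}\rev(y_I)\,y_{I^c}.
\]

\begin{theorem}\label{thm: A}
Every $X\in\cA$ satisfies $p(X)=\Theta\, p(\abs{X})$, and
\[
   \sup_{X\in\cA}2^dS^d(X)=2.
\]
The supremum is approached by geometrically mixing volatility models with any prescribed innovation law.
\end{theorem}

\begin{proof}
The series $\abs{X}$ has no ties, since they would lead to ties in $X$. Condition on $\abs{X}$, and let $y$ be the pattern of $(\abs{X_1},\dots,\abs{X_d})$. The set $I$ of negative coordinates is uniformly distributed, and the pattern of $(X_1,\dots,X_d)$ is $\rev(y_I)y_{I^c}$. This proves the formula.

Equivalently, we go through the letters of $y$ and attach each one to the left or to the right end of those taken before. The first choice is irrelevant, and given $y$ all others can be read off from the result. Hence $\Theta y$ is uniform on $2^{d-1}$ patterns. It follows that $S^d\leq\max_\pi p_\pi\leq 2^{1-d}$. For sharpness, apply Lemma~\ref{lem: realize} to the rule $m(w_1\dots w_t)=2^t$, for which $p^{(t)}=\Theta(a_1\cdots a_d)$ for all $t$.
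\end{proof}

We now describe all distributions which occur. A vector $p\in V_d$ is called \emph{balanced} if setting $a_d=1$ gives the same result as setting $a_1=1$ and then lowering all indices by one. This says that the first $d-1$ and the last $d-1$ coordinates have the same pattern distribution. Let $P_d$ be the polytope of balanced probability vectors. It has dimension $d!-(d-1)!$, and each of its points is the limit of the consecutive pattern frequencies of a sequence of permutations whose lengths tend to infinity \citep[Theorem~1.6 and Proposition~2.6]{borga}.

With $X_I=(X_i)_{i\in I}$, every $X\in\cA$ satisfies the \emph{partial reflection identities}
\begin{equation}\label{eq: reflection}
   \bigl(\Pi(X_I),\Pi(X_{I^c})\bigr)\overset{D}{=}\bigl(\Pi(-X_I),\Pi(X_{I^c})\bigr),\qquad I\subset\{1,\dots,d\}.
\end{equation}
These are linear equations for $p(X)$. Let $o_d$ be the number of permutations of $d$ elements all of whose cycles have odd length.

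\begin{theorem}\label{thm: polytope}
The closure of $\{p(X):X\in\cA\}$ is the polytope $\Theta(P_d)$. Its dimension is $o_d-o_{d-1}$, and its affine hull consists of the balanced vectors of total mass one which satisfy \eqref{eq: reflection}.
\end{theorem}

We need some standard facts on free Lie algebras (see \citealp{reutenauer}). For a cycle $\gamma=(i_1\,\dots\,i_n)$, written with its smallest element first, let $L_\gamma=[\dots[[a_{i_1},a_{i_2}],a_{i_3}],\dots,a_{i_n}]$, where $[y,z]=yz-zy$. For a set $J$ of disjoint cycles, let $E_J$ be the average of the products of the $L_\gamma$, $\gamma\in J$, over all orders of the factors. We identify a permutation with the set of its cycles, including the fixed points. By the Poincar\'e--Birkhoff--Witt theorem, the $E_\kappa$ with $\kappa\in S_d$ form a basis of $V_d$, and the analogous statement holds for every subset of the variables. Let $\Delta$ be the algebra homomorphism given by $\Delta a_i=a_i\otimes1+1\otimes a_i$. Then
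\begin{equation}\label{eq: Lie}
   \Delta L_\gamma=L_\gamma\otimes1+1\otimes L_\gamma,\qquad \rev L_\gamma=(-1)^{n-1}L_\gamma .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: polytope}]
By Theorem~\ref{thm: A}, the closure is contained in $\Theta(P_d)$. Conversely, let $q\in P_d$ and take a long permutation whose pattern frequencies are close to $q$. Repeat it periodically with a uniform random phase, add i.i.d.\ noise which is uniform on $\left]0,1\right[$, and attach independent fair signs. The resulting series belongs to $\cA$, and its pattern distribution is close to $\Theta q$.

For a monomial $y\in V_d$ we have $\Delta y=\sum_I y_I\otimes y_{I^c}$. Hence \eqref{eq: reflection} reads $(\rev\otimes\id)\Delta p=\Delta p$. By \eqref{eq: Lie},
\[
   \Delta E_\kappa=\sum_{J\subset\kappa}E_J\otimes E_{\kappa\setminus J},
\]
and $\rev E_J=\pm E_J$, with the minus sign exactly if $J$ contains an odd number of even cycles. The tensors $E_J\otimes E_{\kappa\setminus J}$, taken over all $\kappa$ and $J$, are linearly independent. Therefore the solution space of \eqref{eq: reflection} is spanned by the $o_d$ vectors $E_\kappa$ for which $\kappa$ has only odd cycles. If such a $\kappa$ has $k$ cycles, then
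\begin{equation}\label{eq: eigen}
   \Theta E_\kappa=2^{-d}\sum_{J\subset\kappa}E_JE_{\kappa\setminus J}=2^{k-d}E_\kappa,
\end{equation}
because the sum gives the same weight to all orders of the $k$ factors.

Setting $a_i=1$ annihilates $E_\kappa$, unless $i$ is a fixed point of $\kappa$, in which case this fixed point is deleted. For $\eta\in S_{d-1}$, let $\eta'\in S_d$ be obtained by adding the fixed point $d$. Let $\eta''\in S_d$ be obtained by raising all indices by one and adding the fixed point $1$. Then $\sum_\kappa c_\kappa E_\kappa$ is balanced with total mass one if and only if
\[
   c_{\id}=1\quad\text{and}\quad c_{\eta'}=c_{\eta''}\ \text{ for all }\eta\in S_{d-1}\setminus\{\id\}.
\]
The pairs $(\eta',\eta'')$ join a permutation to its translate by one step, so they form disjoint paths. Hence these equations impose exactly $o_{d-1}$ independent conditions on the solution space of \eqref{eq: reflection}. The affine space $H$ described in the theorem thus has dimension $o_d-o_{d-1}$, and it contains $\Theta(P_d)$.

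Since $\eta'$ and $\eta''$ have the same number of cycles, \eqref{eq: eigen} shows that $\Theta$ maps $H$ bijectively onto itself. The set $P_d\cap H$ contains a neighborhood in $H$ of the uniform distribution $E_{\id}$, and therefore so does $\Theta(P_d)$.
\end{proof}

\begin{remark}
The numbers $o_d$ have the exponential generating function $\sqrt{(1+z)/(1-z)}$, so $o_d/d!\sim\sqrt{2/(\pi d)}$. Models without leverage therefore use a vanishing fraction of the dimensions of $P_d$. For $d=4$ the dimension of $P_d$ is $18$. Invariance under $X\mapsto-X$ reduces it to $9$, and the three identities
\[
   \bbe\bigl(\sgn(X_i-X_j)\sgn(X_k-X_l)\bigr)=0,\qquad\{i,j,k,l\}=\{1,2,3,4\},
\]
reduce it to $o_4-o_3=6$.
\end{remark}

\section{Independent Signs and Symmetric Chains}\label{sec: C}

For $k\geq1$ let $\lambda_k$ be the number of $j\in\{0,\dots,d\}$ with $\binom dj\geq k$, and put $p^*=(2^{-d}\lambda_k)_{1\leq k\leq d!}$. Furthermore, let
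\[
   M_d=2\,\bbe\abs{\Sigma_d}+\bbp(\Sigma_d=0),
\]
where $\Sigma_d$ is a sum of $d$ independent fair signs. Then $M_d\sim\sqrt{8d/\pi}$. Recall that a probability vector $p$ is \emph{majorized} by $p^*$ if, for every $k$, the sum of the $k$ largest entries of $p$ is at most the corresponding sum for $p^*$. In this case $\sum\varphi(p_\pi)\leq\sum\varphi(p^*_k)$ for all convex $\varphi$ (see \citealp{marshall}).

\begin{theorem}\label{thm: C}
For every $X\in\cC$ the vector $p(X)$ is majorized by $p^*$. There is a geometrically mixing $X^*\in\cC$ for which $p(X^*)$ is a rearrangement of $p^*$. In particular, $X^*$ minimizes the Shannon and all R\'enyi permutation entropies of order $d$ in $\cC$, and
\[
   \max_{X\in\cC}2^dS^d(X)=M_d.
\]
\end{theorem}

\begin{proof}
Fix $k$ patterns. By Lemma~\ref{lem: chain}, at most $\min\{k,\binom dj\}$ words with $j$ minus signs are compatible with one of them. Their total probability is therefore at most
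\[
   2^{-d}\sum_{j=0}^d\min\Bigl\{k,\binom dj\Bigr\}=2^{-d}(\lambda_1+\dots+\lambda_k).
\]
This proves the majorization. Note that stationarity has not been used.

Next we compute $\norm{p^*}^2$. If $b_1\geq\dots\geq b_{d+1}$ are the sorted binomial coefficients, then
\[
   \sum_k\lambda_k^2=\sum_{i,l}\min\{b_i,b_l\}=\sum_i(2i-1)b_i .
\]
For $j\neq d/2$, the coefficients $\binom dj=\binom d{d-j}$ occupy the places $\abs{2j-d}$ and $\abs{2j-d}+1$, so their average weight is $2\abs{2j-d}$. For even $d$ the central coefficient has weight $1$. Hence $\sum_k\lambda_k^2=2^dM_d$.

It remains to construct $X^*$. Let $(W_t)_{t\in\bbz}$ be independent fair signs, and read $+$ as an opening and $-$ as a closing bracket. That is, a plus at $s$ is paired with the first $t>s$ such that $W_s+\dots+W_t=0$. By recurrence of the simple random walk, almost surely every $t$ has a partner $\hat t$. The pairs do not cross. We define a total order $\prec$ on $\bbz$ by placing all minus positions below all plus positions and by setting
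\[
   s\prec t\iff\hat s>\hat t\qquad\text{if }W_s=W_t.
\]

Let $I$ be a finite interval. Call $t\in I$ \emph{matched} if $\hat t\in I$, and \emph{free} otherwise. The pairs inside $I$ are determined by the signs in $I$. Free minus signs have their partners to the left of $I$, and free plus signs have theirs to the right. Since pairs do not cross, the free signs read $-\dots-+\dots+$ from left to right, and free positions $s<t$ of equal sign satisfy $\hat s>\hat t$. Hence $\prec$ lists $I$ in the following order: first the matched minus positions, then all free positions from left to right, and finally the matched plus positions. Within the first and the last group, the order is determined by the partners. Consequently,
\begin{equation}\label{eq: local}
   \text{the restriction of $\prec$ to $I$ depends only on the pairs inside $I$.}
\end{equation}

Now group the words of length $d$ according to their pairs. A group with $l$ pairs consists of $d-2l+1$ words, one for each number $l,\dots,d-l$ of minus signs. This is the symmetric chain decomposition of \cite{greene}. These ranges are nested, so the words with $j$ minus signs lie in the $\binom dj$ largest groups. The $k$-th largest group therefore has $\lambda_k$ elements.

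Finally, we represent $\prec$ locally by real numbers. Join two positions if they carry the same sign and have distance less than $d$. The resulting clusters are almost surely finite. Let $r_t$ be the number of $s$ in the cluster of $t$ with $s\prec t$ if $W_t=+$, and with $s\succ t$ if $W_t=-$. Put
\[
   X_t^*=W_t(r_t+U_t),
\]
where the $U_t$ are i.i.d., uniform on $\left]0,1\right[$ and independent of the signs. This series is stationary, belongs to $\cC$ and induces the order $\prec$ on each window of length $d$. By \eqref{eq: local}, its pattern is constant on each group of words. Hence $p(X^*)$ majorizes $p^*$, and by the first part the two vectors agree up to rearrangement. Geometric mixing is shown in Lemma~\ref{lem: mixingC}.
\end{proof}

\section{Volatility with Leverage}\label{sec: B}

In the series $X^*$ the size of an observation depends on its own sign. In the class $\cB$ the size has to be fixed before the sign is drawn. This changes the order of growth.

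\begin{theorem}\label{thm: B}
As $d\to\infty$,
\begin{align*}
   \sup_{X\in\cB}2^dS^d(X)&\leq\log_2d+3\log_2\log_2d+\mathcal{O}(1),\\
   \sup_{X\in\cB}2^dS^d(X)&\geq\log_2d-4\log_2\log_2d-\mathcal{O}(1).
\end{align*}
The lower bound already holds for geometrically mixing volatility models with any prescribed innovation law.
\end{theorem}

\subsection{The upper bound}

Fix a rule $m$ of length $d$. For words of equal length we write $v\sim w$ if $\Pi(x(v))=\Pi(x(w))$. By Lemma~\ref{lem: chain}, the equivalence classes are totally ordered, and we call them \emph{chains}. The key estimate says that long chains are exponentially rare.

\begin{proposition}\label{prop: moment}
Let $K\geq3$ be a real number and $\theta=2K/(K+1)$. Then the chains $C$ of words of length $d$ satisfy
\[
   \sum_{C:\ \abs{C}\geq2}\theta^{\abs{C}}\leq 2K^2d\,2^d.
\]
\end{proposition}

We prepare the proof with some notation. The \emph{parent} $\overline w$ of a word $w$ is obtained by deleting its last sign, and $w+$ and $w-$ are the \emph{children} of $w$. Both $\sim$ and $\leq$ are preserved when passing to parents. We call $w$ \emph{critical} if $w+\sim w-$. This is equivalent to $m(w)<\abs{x_s(w)}$ for all $s$. Moreover,
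\begin{equation}\label{eq: cross}
   v<w\quad\Longrightarrow\quad v-\not\sim w+,
\end{equation}
because $v-$ and $w+$ are incomparable. In particular, a chain contains both children of at most one word. If a chain has at least two elements, then their longest common prefix is critical. We call it the \emph{root} of the chain.

Fix a critical word $\rho$ of length $\tau-1$, and put $m_0=m(\rho)$. A word is \emph{low} if it starts with $\rho+$, and \emph{high} if it starts with $\rho-$. Within a chain, low words are smaller than high words. If $v$ is low, $u$ is high and $v\sim u$, then $x_\tau(v)=m_0$ and $x_\tau(u)=-m_0$. Comparing the entries $s$ and $\tau$ gives
\begin{equation}\label{eq: key}
   \abs{x_s(u)}<m_0\quad\Longrightarrow\quad x_s(v)>m_0 .
\end{equation}

The \emph{label} of a high word $u$ is its shortest prefix $u_1\dots u_s$ with $s>\tau$ and $0<x_s(u)<m_0$. If there is no such prefix, the label is the symbol $*$. Labels of low words are defined in the same way, with the condition $-m_0<x_s<0$. Changing all signs exchanges the roles of low and high words, so each statement below has a mirror image. We note that
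\begin{equation}\label{eq: star}
   \text{a chain contains at most one high word with label $*$.}
\end{equation}
Indeed, let $w<u$ be equivalent high words. Their longest common prefix $c$ is critical and has length at least $\tau$, so $m(c)<m_0$. Since $w$ starts with $c+$, its label is not $*$.

\begin{definition}
A \emph{cell} of generation $t$ is a pair $(v,u)$ of equivalent words of length $t$ such that, within their chain, $v$ is the smallest low word with its label and $u$ is the largest high word with its label. Its \emph{segment} $[v,u]$ is the set of words $w$ in this chain with $v\leq w\leq u$. Its \emph{size} is $n=\abs{[v,u]}\geq2$, and its \emph{weight} is $K^j\theta^n$, where $j\in\{0,1,2\}$ is the number of labels of $v$ and $u$ which are equal to $*$.
\end{definition}

A cell is determined by its chain and its two labels. Every word in its segment is low or high. If $(v',u')$ is a cell of generation $t+1>\tau$, then there is exactly one cell $(v,u)$ which lies in the chain of $\overline{v'}$ and has the labels of $\overline{v'}$ and $\overline{u'}$. We call $(v',u')$ a \emph{successor} of $(v,u)$. In this case $v\leq\overline{v'}\leq\overline{u'}\leq u$, so all words in $[v',u']$ are children of words in $[v,u]$. By \eqref{eq: cross}, a successor of a cell of size $n$ has size at most $n+1$. Equality requires that it contains a child of every word in $[v,u]$, and both children of one of them.

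\begin{lemma}\label{lem: weight}
The successors of a cell of weight $\omega$ have total weight at most $2\omega$.
\end{lemma}

\begin{proof}
Let the cell $(v,u)$ have size $n$, and let $\alpha$ and $\beta$ be the labels of $v$ and $u$.

\emph{Case 1: $\beta=*$ and $m(u)<m_0$, or $\alpha=*$ and $m(v)<m_0$.} By symmetry we consider the first alternative. Let $(v',u')$ be a successor. By \eqref{eq: star} we have $\overline{u'}=u$. By \eqref{eq: key} the last entry of $x(v')$ is positive, so $v'$ still has the label $\alpha$. Hence the successor is determined by $u'\in\{u+,u-\}$. The label of $u+$ is not $*$. The total weight is therefore at most $(1+1/K)\theta\omega=2\omega$.

Outside of Case 1, all successors have the labels $\alpha$ and $\beta$. For a label other than $*$ this is clear, and for $*$ it follows from \eqref{eq: star} and its mirror image. Different successors then lie in different chains, so their sizes $n_1,n_2,\dots$ add up to at most $2n$.

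\emph{Case 2: Case 1 does not apply, and all $n_i\leq n$.} Since $\theta\geq3/2$, the sequence $\theta^j/j$ is non-decreasing for $j\geq2$. Thus
\[
   \sum_i\theta^{n_i}\leq\frac{\theta^n}{n}\sum_in_i\leq2\theta^n .
\]

\emph{Case 3: Case 1 does not apply, and some successor has size $n+1$.} This successor has weight $\theta\omega<2\omega$, so it suffices to show that there is no other one. Let $D$ be its chain. There is a critical word $c\in[v,u]$ with both children in $D$, and every $w\in[v,u]$ has a child in $D$. By \eqref{eq: cross},
\begin{equation}\label{eq: D}
   w+\in D\ \text{ if }w\leq c,\qquad w-\in D\ \text{ if }w\geq c .
\end{equation}
By symmetry we may assume that $c$ is high.

Suppose that $(v',u')$ is a successor outside of $D$. The parent of $v'$ is low and hence smaller than $c$. By \eqref{eq: D}, the word $v'$ ends with a minus. Since $v'<u'$, we also have $u'=w-$ for a high word $w\in[v,u]$ with label $\beta$. Again by \eqref{eq: D}, we get $w<c\leq u$. So $w$ and $u$ are different words with the label $\beta$, and \eqref{eq: star} shows that $\beta\neq*$.

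Let $s$ be the length of $\beta$. The word $c$ lies between $w$ and $u$, so it also starts with $\beta$. Therefore $x_s(c)=x_s(w)\in\left]0,m_0\right[$. As $c$ is critical, we have $m(c)<x_s(c)$. Since $w+\sim c+$, it follows that
\[
   m(w)<x_s(w)<m_0 .
\]
The same number $m(w)$ is the absolute value of the last entry of $x(w-)=x(u')$. Now \eqref{eq: key} shows that $v'$ ends with a plus, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: moment}]
The only cell of generation $\tau$ is $(\rho+,\rho-)$, and its weight is $K^2\theta^2\leq4K^2$. By Lemma~\ref{lem: weight}, generation $d$ has total weight at most $4K^22^{d-\tau}$. Every chain $C$ of words of length $d$ with root $\rho$ is the segment of the cell $(\min C,\max C)$, whose weight is at least $\theta^{\abs C}$. For each $\tau\in\{1,\dots,d\}$ there are at most $2^{\tau-1}$ roots. Summing over all roots proves the claim.
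\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm: B}]
First consider a rule. Let $W$ be a uniform word of length $d$, and let $L$ be the size of its chain. The distribution $p$ of $\Pi(x(W))$ satisfies
\[
   2^d\norm{p}^2=2^{-d}\sum_C\abs{C}^2=\bbe L=:\mu .
\]
The function $z\mapsto\theta^z/z$ is convex on $\left]0,\infty\right[$. Jensen's inequality and Proposition~\ref{prop: moment} yield
\[
   \frac{\theta^\mu}{\mu}\leq\bbe\frac{\theta^L}{L}=2^{-d}\sum_C\theta^{\abs C}\leq2+2K^2d\leq3K^2d .
\]
We may assume $\mu\geq3$ and choose $K=\mu$. Then $\theta^\mu=2^\mu(1+1/\mu)^{-\mu}\geq2^\mu/3$, and hence
\[
   2^\mu\leq9d\mu^3 .
\]
Since $\mu\leq d+1$, this gives $\mu=\mathcal{O}(\log d)$. Inserting this again gives $\mu\leq\log_2d+3\log_2\log_2d+\mathcal{O}(1)$, uniformly over all rules.

Now let $X\in\cB$. Then $W_t$ is fair and independent of $(X_1,\dots,X_{t-1},\abs{X_t})$. Let $f_t(X_1,\dots,X_{t-1};\cdot)$ be the conditional quantile function of $\abs{X_t}$ given $X_1,\dots,X_{t-1}$. The recursion
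\[
   Y_t=W_t\,f_t(Y_1,\dots,Y_{t-1};U_t),\qquad1\leq t\leq d,
\]
with i.i.d.\ uniform $U_t$ which are independent of the signs, produces a copy of $(X_1,\dots,X_d)$. Every word has positive probability, while ties and zeros have probability zero. So for almost every value of $(U_1,\dots,U_d)$ the recursion defines a rule of length $d$. Hence $p(X)$ is a mixture of the distributions considered above, and the claim follows from the convexity of $\norm{\cdot}^2$.
\end{proof}

\subsection{The lower bound}

We use stretches of very small volatility in which the values increase, so that the pattern does not reveal where zero is crossed. The main difficulty is stationarity. If the stretches were placed by an external clock, its random phase would be visible in the pattern and would lower the SCI. We therefore let the signs themselves act as the clock.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm: B}]
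Let $d$ be large and put
\[
   \ell=\log_2d,\qquad r=\floor{\ell-2\log_2\ell},\qquad k=r-\lceil2\log_2\ell\rceil .
\]
We read a sign sequence $w_1w_2\dots$ in alternating phases, beginning with a waiting phase. A \emph{waiting phase} ends as soon as it contains $r$ consecutive plus signs. A \emph{search phase} consists of consecutive \emph{trials} of $k$ signs each, and it ends with the first successful trial. A trial is \emph{successful} if it is one of the $k+1$ words in which no minus follows a plus.

We define a rule by $m(w_1\dots w_{t-1})=2^{g_t}$. At a waiting time $t$ let $g_t=t$. For a trial at the times $s+1,\dots,s+k$ let
\[
   g_{s+j}=-2k(s+1)+(j-1)w_{s+j-1},\qquad1\leq j\leq k .
\]
The exponents along a sequence are distinct. The absolute values in a trial are smaller than those in all earlier trials and those at all waiting times. In a successful trial the negative values decrease in size and the positive values increase in size. So its values are increasing.

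Call a word $w$ of length $d$ \emph{good} if it contains a search time and $d$ is a waiting time. Then its last trial is successful. In $x(w)$, the entries of this trial are increasing and lie between all other negative and all other positive entries. Replacing it by any other successful trial changes neither the phases nor the remaining entries. Hence the good words fall into groups of $k+1$ words with a common pattern, and the set $\mathcal{G}$ of their patterns satisfies
\begin{equation}\label{eq: G}
   \abs{\mathcal{G}}\leq\frac{2^d}{k+1}.
\end{equation}

Now let the signs be independent and fair. The state of the procedure consists of the type of the phase, together with the length of the current run of plus signs (when waiting) or the part of the current trial already read (when searching). The states form a finite irreducible Markov chain. The pattern of the next $d$ values is a function of the state and the next $d$ signs. Hence the Ces\`aro limit $p$ in Lemma~\ref{lem: realize} exists. It is the distribution of the pattern at the times $1,\dots,d$ when the initial state is stationary.

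A waiting phase has mean length $2^{r+1}-2\geq2^r$, and a search phase has mean length $k2^k/(k+1)\leq2^k$. In the stationary regime, a given time is therefore a search time with probability at most $2^{k-r}$. Consider the event that $1,\dots,r+1$ and $d$ are waiting times and that $W_1\dots W_{d-1}$ contains $r$ consecutive plus signs. Its complement has probability at most
\[
   (r+2)2^{k-r}+(1-2^{-r})^{\floor{(d-1)/r}}\leq\frac{\ell+2}{\ell^2}+e^{-\ell/2}=\mathcal{O}(1/\ell).
\]
On this event there is a minus among $W_1,\dots,W_r$. Up to the first one, both the stationary procedure and the procedure started afresh at time $1$ are waiting, and afterwards their states agree. The pattern is thus $\Pi(x(W_1\dots W_d))$. Moreover, the run of plus signs forces a search time, so $W_1\dots W_d$ is good.

We have shown that $p(\mathcal{G})\geq1-\mathcal{O}(1/\ell)$. By \eqref{eq: G} and the Cauchy--Schwarz inequality,
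\[
   2^d\norm{p}^2\geq\frac{2^d\,p(\mathcal{G})^2}{\abs{\mathcal{G}}}\geq(k+1)\bigl(1-\mathcal{O}(1/\ell)\bigr)\geq\ell-4\log_2\ell-\mathcal{O}(1).
\]
An application of Lemma~\ref{lem: realize} completes the proof.
\end{proof}

\begin{remark}\label{rem: small}
For $d\in\{2,3\}$ the suprema over $\cB$ and $\cC$ coincide. Take the rule $m(w_1\dots w_t)=2^{tw_t}$, with the value $1$ at the empty word. For $d=2$ it gives the pattern probabilities $3/4$ and $1/4$. For $d=3$ it gives the patterns $(1,2,3)$, $(2,3,1)$ and $(3,1,2)$ with probabilities $1/2$, $1/4$ and $1/4$. In both cases this is $p^*$, and Lemma~\ref{lem: realize} applies. We have determined neither the exact supremum over $\cB$ for $d\geq4$ nor the true size of the second order term in Theorem~\ref{thm: B}.
\end{remark}

\begin{remark}
The martingale difference property alone gives no bound below $1$. Let the $\varepsilon_t$ be i.i.d., centered and continuous, with values in $[1,2]$ with probability $1-\delta$ and negative otherwise. Let $N_t$ be the number of consecutive positive innovations immediately before $t$, and put $X_t=2^{N_t\bmod n}\varepsilon_t$. The probability of the increasing pattern tends to $1$ if first $\delta\to0$ and then $n\to\infty$.
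\end{remark}

\section{Applications}\label{sec: appl}

Table~\ref{table: values} lists our results for the orders used in practice. A value of the SCI above the second row cannot be produced by a model without leverage, whatever its volatility process. A value above the third row implies that the signs are not independent and fair. Values below these bounds do not by themselves allow such conclusions, even if they are far from $1/d!$.

\begin{table}[ht]
\centering
\caption{Bounds and dimensions for small orders.}\label{table: values}
\begin{tabular}{lccccc}
\toprule
$d$ & 2 & 3 & 4 & 5 & 6\\
\midrule
$S^d$ for i.i.d.\ series & $1/2$ & $1/6$ & $1/24$ & $1/120$ & $1/720$\\
$\sup S^d$ over $\cA$ & $1/2$ & $1/4$ & $1/8$ & $1/16$ & $1/32$\\
$\max S^d$ over $\cC$ & $5/8$ & $3/8$ & $27/128$ & $15/128$ & $65/1024$\\
\addlinespace
$\dim P_d$ & 1 & 4 & 18 & 96 & 600\\
$\dim\Theta(P_d)$ & 0 & 2 & 6 & 36 & 180\\
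\bottomrule
\end{tabular}
\end{table}

The simulations of \cite{ssr} use $d=3$. For this order we can say exactly what the SCI measures in an ARCH model.

\begin{corollary}
Let $X\in\cA$, and let $q_i$ be the probability that $\abs{X_i}$ is the largest of $\abs{X_1},\abs{X_2},\abs{X_3}$. Then
\[
   S^3(X)-\frac16=\frac18\sum_{i=1}^3\Bigl(q_i-\frac13\Bigr)^2\leq\frac14\Bigl(S^3(\abs X)-\frac16\Bigr).
\]
\end{corollary}

\begin{proof}
Given $\abs X$, the pattern is uniform on the four patterns in which the entry of largest size is not the median. So both patterns with $\pi_i=2$ have probability $(1-q_i)/4$. The equality now follows from $S^3-1/6=\sum_\pi(p_\pi-1/6)^2$. In the same sum for $\abs X$, the two patterns with $\pi_i=3$ contribute at least $(q_i-1/3)^2/2$.
\end{proof}

For example, $(q_1,q_2,q_3)=(0.35,0.30,0.35)$ gives $S^3(X)=1/6+1/4800$. This is in line with the low power reported for ARCH(1). Passing to absolute values multiplies the excess over $1/6$ by at least four.

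Finally, the bound for $\cC$ has a finite-sample version for the usual estimator
\[
   S_n^d=\frac{2}{n(n-1)}\sum_{1\leq s<t\leq n}1_{\{\Pi(X_s,\dots,X_{s+d-1})=\Pi(X_t,\dots,X_{t+d-1})\}} .
\]
It requires neither mixing nor stationarity of the volatility.

\begin{proposition}
Let $X_1,\dots,X_{n+d-1}$ be random variables without ties whose signs are independent and fair. Then for $0<\alpha<1$,
\[
   \bbp\left(\sqrt{S_n^d}>\sqrt{2^{-d}M_d}+\sqrt{\frac{d+1}{\alpha n}}\right)\leq\alpha .
\]
\end{proposition}

\begin{proof}
Let $\hat p$ and $\hat\nu$ be the empirical distributions of the patterns and of the sign words of the $n$ windows, and let $\nu$ be the uniform distribution on words. We have $S_n^d\leq\norm{\hat p}^2$. Moreover, $\hat p=\hat\nu Q$ for a random stochastic matrix $Q$ which sends each word to patterns compatible with it. The first part of the proof of Theorem~\ref{thm: C} gives $\norm{\nu Q}^2\leq2^{-d}M_d$. Each column of $Q$ has at most $d+1$ non-zero entries, so $\norm{zQ}^2\leq(d+1)\norm z^2$ for all $z$. Hence
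\[
   \norm{\hat p}\leq\sqrt{2^{-d}M_d}+\sqrt{d+1}\,\norm{\hat\nu-\nu}.
\]
Two different windows carry the same word with probability $2^{-d}$, even if they overlap. Therefore $\bbe\norm{\hat\nu-\nu}^2=(1-2^{-d})/n$, and Markov's inequality yields the claim.
\end{proof}

\begin{thebibliography}{}

\bibitem[Aguiar et~al., 2004]{aguiar}
Aguiar, M., Bergeron, N., and Nyman, K. (2004).
\newblock The peak algebra and the descent algebras of types B and D.
\newblock {\em Transactions of the American Mathematical Society}, 356:2781--2824.

\bibitem[Amig\'o et~al., 2005]{amigo}
Amig\'o, J.~M., Kennel, M.~B., and Kocarev, L. (2005).
\newblock The permutation entropy rate equals the metric entropy rate for ergodic information sources and ergodic dynamical systems.
\newblock {\em Physica D}, 210:77--95.

\bibitem[arXiv:2612.44733, 2027]{chatterjee}
arXiv:2612.44733 (2027).
\newblock Direction, volatility and leverage in Chatterjee's rank correlation.
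\newblock Preprint.

\bibitem[Bandt and Pompe, 2002]{bandtpompe}
Bandt, C. and Pompe, B. (2002).
\newblock Permutation entropy: A natural complexity measure for time series.
\newblock {\em Physical Review Letters}, 88:174102.

\bibitem[Bandt and Shiha, 2007]{bandtshiha}
Bandt, C. and Shiha, F. (2007).
\newblock Order patterns in time series.
\newblock {\em Journal of Time Series Analysis}, 28:646--665.

\bibitem[Betken et~al., 2026]{betken}
Betken, A., Micali, G., and Ruiz~Mar\'in, M. (2026).
\newblock Symmetry testing in time series using ordinal patterns: A U-statistic approach.
\newblock arXiv:2601.14223.

\bibitem[Borga and Penaguiao, 2020]{borga}
Borga, J. and Penaguiao, R. (2020).
\newblock The feasible region for consecutive patterns of permutations is a cycle polytope.
\newblock {\em Algebraic Combinatorics}, 3:1259--1281. arXiv:1910.02233.

\bibitem[Caballero-Pintado et~al., 2019]{caballero}
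Caballero-Pintado, M.~V., Matilla-Garc\'ia, M., and Ruiz~Mar\'in, M. (2019).
\newblock Symbolic correlation integral.
\newblock {\em Econometric Reviews}, 38:533--556.

\bibitem[de~Bruijn et~al., 1951]{debruijn}
de~Bruijn, N.~G., van Ebbenhorst~Tengbergen, C., and Kruyswijk, D. (1951).
\newblock On the set of divisors of a number.
\newblock {\em Nieuw Archief voor Wiskunde (2)}, 23:191--193.

\bibitem[Diaconis et~al., 2013]{diaconis}
Diaconis, P., Fulman, J., and Holmes, S. (2013).
\newblock Analysis of casino shelf shuffling machines.
\newblock {\em Annals of Applied Probability}, 23:1692--1720.

\bibitem[Greene and Kleitman, 1976]{greene}
Greene, C. and Kleitman, D.~J. (1976).
\newblock Strong versions of Sperner's theorem.
\newblock {\em Journal of Combinatorial Theory, Series A}, 20:80--88.

\bibitem[Haruna and Nakajima, 2011]{haruna}
Haruna, T. and Nakajima, K. (2011).
\newblock Permutation complexity via duality between values and orderings.
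\newblock {\em Physica D}, 240:1370--1377.

\bibitem[Marshall et~al., 2011]{marshall}
Marshall, A.~W., Olkin, I., and Arnold, B.~C. (2011).
\newblock {\em Inequalities: Theory of Majorization and Its Applications}.
\newblock Springer, 2nd edition.

\bibitem[Reutenauer, 1993]{reutenauer}
Reutenauer, C. (1993).
\newblock {\em Free Lie Algebras}.
\newblock Oxford University Press.

\bibitem[Robbins, 1971]{robbins}
Robbins, D.~P. (1971).
\newblock Jordan elements in a free associative algebra, I.
\newblock {\em Journal of Algebra}, 19:354--378.

\bibitem[Sapienza, 2026]{sapienza}
Sapienza, F. (2026).
\newblock Noise effects on ordinal pattern statistics via majorization.
\newblock arXiv:2608.22463.

\bibitem[Schnurr et~al., 2024]{ssr}
Schnurr, A., Silbernagel, A., and Ruiz~Mar\'in, M. (2024).
\newblock Limit theorems for the symbolic correlation integral and the R\'enyi-2 entropy under short-range dependence.
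\newblock arXiv:2410.18726.

\bibitem[Sigaki et~al., 2019]{sigaki}
Sigaki, H. Y.~D., Perc, M., and Ribeiro, H.~V. (2019).
\newblock Clustering patterns in efficiency and the coming-of-age of the cryptocurrency market.
\newblock {\em Scientific Reports}, 9:1440.

\bibitem[Silbernagel et~al., 2026]{srs}
Silbernagel, A., Ruiz~Mar\'in, M., and Schnurr, A. (2026).
\newblock The symbolic correlation integral: From functional limit theory to change-point detection.
\newblock arXiv:2612.34557.

\bibitem[Stembridge, 1997]{stembridge}
Stembridge, J.~R. (1997).
\newblock Enriched $P$-partitions.
\newblock {\em Transactions of the American Mathematical Society}, 349:763--788.

\bibitem[Wei{\ss}, 2022]{weiss}
Wei{\ss}, C.~H. (2022).
\newblock Non-parametric tests for serial dependence in time series based on asymptotic implementations of ordinal-pattern statistics.
\newblock {\em Chaos}, 32:093107.

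\bibitem[Zunino et~al., 2009]{zunino}
Zunino, L., Zanin, M., Tabak, B.~M., P\'erez, D.~G., and Rosso, O.~A. (2009).
\newblock Forbidden patterns, permutation entropy and stock market inefficiency.
\newblock {\em Physica A}, 388:2854--2864.

\end{thebibliography}

\appendix
\section{Short-range Dependence: Auxiliary Results}\label{app}

Up to normalization, the absolute regularity coefficient $\beta_n$ is the total variation distance between the joint law of $(X_t)_{t\leq0}$ and $(X_t)_{t\geq n}$ and the product of their laws. Suppose that these two sequences agree with a pair of independent sequences outside of an event of probability $\delta_n$. Then the triangle inequality gives $\beta_n=\mathcal{O}(\delta_n)$. We use this fact in both proofs below.

\begin{proof}[Proof of Lemma~\ref{lem: realize}]
Let the $\varepsilon_t$ be i.i.d.\ with law $G$. Their signs $W_t$ are independent, fair and independent of $(\abs{\varepsilon_t})_{t\in\bbz}$. For $\delta\in\left]0,1\right[$ choose $b$ with $\bbp(\abs{\varepsilon_0}>b)=\delta$, and call $s$ a \emph{restart} if $\abs{\varepsilon_s}>b$. Let $T(t)$ be the last restart strictly before $t$. For $\Lambda>0$ put
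\[
   \sigma_t=m(W_{T(t)+1}\dots W_{t-1})^\Lambda,\qquad X_t=\sigma_t\varepsilon_t .
\]
This is a stationary volatility model. It has no ties, because $G$ is continuous. If $m(w)$ depends only on the length of $w$, then $X\in\cA$.

The sequence $(X_t)_{t\leq0}$ is a function of $(\varepsilon_t)_{t\leq0}$. If there is a restart in $\{1,\dots,n-1\}$, then $(X_t)_{t\geq n}$ is a function of $(\varepsilon_t)_{t>0}$. Hence $\beta_n=\mathcal{O}((1-\delta)^n)$.

With probability at least $1-d\delta$ there is no restart in $\{1,\dots,d\}$. On this event the numbers $\sigma_1^{1/\Lambda},\dots,\sigma_d^{1/\Lambda}$ are distinct. For all sufficiently large $\Lambda$, the pattern of $(X_1,\dots,X_d)$ is then the pattern of the last $d$ entries of $x(W_{T(1)+1}\dots W_d)$. The variable $-T(1)$ is geometric and independent of the signs. Therefore, in total variation,
\[
   \limsup_{\Lambda\to\infty}\ \Bigl\|p(X)-\sum_{t\geq0}\delta(1-\delta)^tp^{(t)}\Bigr\|_{TV}\leq d\delta .
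\]
Ces\`aro convergence implies Abel convergence, so the sum tends to $p$ as $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem: mixingC}
The time series $X^*$ of Theorem~\ref{thm: C} is geometrically mixing.
\end{lemma}

\begin{proof}
Put $Z_t=(W_t,U_t)$. By \eqref{eq: local}, the order $\prec$ on a cluster is determined by the signs in the smallest interval containing it. Suppose that the positions $s+1,\dots,s+2d$ carry $d$ minus signs followed by $d$ plus signs. No cluster of plus signs crosses the first block, and no cluster of minus signs crosses the second. Hence $(X^*_t)_{t\leq s}$ is a function of $(Z_t)_{t\leq s+2d}$, and $(X^*_t)_{t>s+2d}$ is a function of $(Z_t)_{t>s}$.

Outside of an event whose probability is exponentially small in $n$, such a pair of blocks occurs both in $\left]0,n/2\right]$ and in $\left]n/2,n\right[$. Then $(X^*_t)_{t\leq0}$ and $(X^*_t)_{t\geq n}$ agree with functions of the independent sequences $(Z_t)_{t\leq n/2}$ and $(Z_t)_{t>n/2}$, respectively.
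\end{proof}

\end{document}
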